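\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{result}{Result}[section]
\numberwithin{equation}{section}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Random Tokens in Symmetric Self-Attention:\\
A Sharp Threshold and a Detour through the Second Eigendirection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which stable state is selected by spherical self-attention with $Q^\top K=V=V^\top$ when a large number $n$ of tokens is sampled independently. The tokens first split into two asymptotically equal groups along the eigenvector whose eigenvalue has the largest modulus. Above an explicit inverse temperature $\beta_c$, this split is final. Below $\beta_c$, it breaks up at a time of order $\log n$, for which we obtain the constant and the limit law, and the tokens end in consensus. When the dominant eigenvalue is positive, the route is indirect: the tokens vacate the first eigendirection, gather on the second, and only then return to the first. For uniform tokens, the results hold in every dimension under an explicit condition on $\beta$ and the spectrum, and for any given spectral ratio and attention sharpness in sufficiently high dimension. For smoothed random sign vectors, they hold for every generic $V$ and every $\beta\ne\beta_c$.
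\end{abstract}

%=====================================================================
\section{Introduction}

The layers of a Transformer \cite{Vaswani} act on a cloud of token vectors. If depth is treated as time and normalization as a projection onto the unit sphere, the cloud becomes an interacting particle system \cite{GLPR}. When the query, key and value matrices satisfy $Q^\top K=V=V^\top$, this system is
\begin{equation}\label{SA}
\dot x_i=P^\perp_{x_i}\left(\frac{\sum_{j=1}^n e^{\beta\ip{x_i}{Vx_j}}Vx_j}{\sum_{j=1}^n e^{\beta\ip{x_i}{Vx_j}}}\right),\qquad x_i\in\Sp,\quad i\in[n],
\end{equation}
where $\beta>0$ is the inverse temperature and $P_x^\perp y=y-\ip xy x$.

One group of results concerns the long-time limit for finitely many tokens. For $V=I$, almost every configuration reaches consensus \cite{GLPR,CRMB,PRY}. For anisotropic weights, several stable states can coexist \cite{Altafini}. Kuehn and Yoon \cite{KY} wrote \eqref{SA} as a replicator-type system in the eigenbasis of $V$, solved it on the consensus and balanced bipolar manifolds, and found local stability criteria for the states supported on one eigendirection. Their global theorems treat tokens confined to one hemisphere, and two tokens with $V$ negative definite. For mixed-sign data with $n=80$, their simulations show consensus giving way to polarization as $\beta$ grows \cite[Sec.~7.1]{KY}.

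Another group of results concerns the mean-field equation. Its stationary states and energy maximizers were studied in \cite{BKKRW}, and convergence rates in the isotropic case in \cite{CLPR}. As $\beta\to\infty$, mass first concentrates on the top eigenspace of $V^2$ \cite{BPAb}, and this description has been quantified up to times of order $\log\beta$ \cite{ABRR}. The experiments in \cite{ABRR} show a later phase governed either by the largest eigenvalue of $V$ or by the eigenvalue of largest modulus. For $V=I$, the amplification of sampling noise near the uniform measure on the time scale $\log n$ was analyzed in \cite{BPAa}.

These results do not say which stable state attracts typical data at a fixed temperature. The experiment in \cite{KY} leads to the following question.
\begin{center}
If many tokens are drawn independently and uniformly from the sphere,\\
which stable state do they reach, and which modes do they visit on the way?
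\end{center}

The answer is organized by the balanced bipolar manifold of \cite{KY}, although this manifold has measure zero. Let $\lambda_p$ be the eigenvalue of largest modulus, let $\lambda_q$ be the largest of the other eigenvalues, and put
\[
\kappa:=\lambda_q-\lambda_p\tanh(\beta\lambda_p).
\]
First, we show that the tokens approach the balanced split on $\pm e_p$, whatever the signs of $\lambda_p$ and $\kappa$. Second, we prove that the sign of $\kappa$, which governs the linear stability of this split \cite[Rem.~5.3]{KY}, decides the global outcome. If $\kappa<0$, the split is final. If $\kappa>0$, all tokens end at one of the two unit eigenvectors of the largest eigenvalue. Third, we describe the transition for $\kappa>0$. It follows an explicit orbit and takes place at time
\[
\frac{\log n}{2\kappa}-\frac{\log|\zeta|}{\kappa},
\]
with $\zeta$ asymptotically a nondegenerate Gaussian. This orbit ends in consensus on $e_q$ or $-e_q$. Thus, when $p=1$, the mass of the leading mode rises to almost one, falls to almost zero, and rises to one again.

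Throughout, $n\to\infty$ while $d$, $V$ and $\beta$ are fixed. For the uniform law, the first step is proved under either of the two conditions in Theorem~\ref{thm:polar}. The other two steps need no further restriction on the parameters.

Section~\ref{sec:prelim} fixes notation and recalls earlier results. Section~\ref{sec:modal} treats the mean-field flow of sign-symmetric laws. Section~\ref{sec:local} studies the neighborhood of the balanced split, and Section~\ref{sec:global} contains the selection theorems. Section~\ref{sec:conc} lists what remains open. The longer proofs are given in full in the appendices.

%=====================================================================
\section{Preliminaries}\label{sec:prelim}

\subsection{Spectral notation and the mean-field flow}

Let $d\ge2$, and let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $V$. We make the generic assumption
\[
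\lambda_1>\dots>\lambda_d,\qquad |\lambda_1|\ne|\lambda_d|.
\]
Then $(p,q)=(1,2)$ if $|\lambda_1|>|\lambda_d|$, and $(p,q)=(d,1)$ otherwise. Set
\[
b_k:=\beta|\lambda_k|,\quad b:=b_p,\quad r:=\max_{k\ne p}\frac{|\lambda_k|}{|\lambda_p|}<1,\quad
\alpha:=\lambda_p\tanh(\beta\lambda_p),\quad \gamma:=\beta\lambda_p^2 .
\]
The number $\kappa=\lambda_q-\alpha$ has the sign of $\beta_c-\beta$, where
\begin{equation}\label{betac}
\beta_c:=\frac1{|\lambda_p|}\operatorname{artanh}\frac{\max\{\lambda_q,0\}}{|\lambda_p|}.
\end{equation}
The symbols $x_i$ denote tokens. For other vectors, a subscript denotes a coordinate, as in $y_k=\ip y{e_k}$. We write $W$ for the Wasserstein-$1$ distance on $\Sp$ with Euclidean cost, and
\[
m_k(\mu):=\int y_k^2\,d\mu,\qquad \mu_\star:=\tfrac12(\delta_{e_p}+\delta_{-e_p}).
\]
Constants $C,c>0$ may change from line to line and never depend on $n$.

For a probability measure $\mu$ on $\Sp$, define on the closed unit ball
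\[
\A[\mu](y):=\frac{\int e^{\beta\ip y{Vz}}Vz\,d\mu(z)}{\int e^{\beta\ip y{Vz}}\,d\mu(z)},\quad
\phi[\mu](y):=\ip y{\A[\mu](y)},\quad v[\mu](y):=\A[\mu](y)-\phi[\mu](y)y .
\]
The kernels are smooth and the denominator is at least $e^{-b}$. Hence each derivative of these functions is bounded uniformly in $\mu$, and
\begin{equation}\label{lip}
\|\A[\mu]-\A[\mu']\|_{C^1}+\|v[\mu]-v[\mu']\|_{C^1}\le CW(\mu,\mu').
\end{equation}
For unit vectors $y,z$ and any $\mu$, we also have
\begin{equation}\label{pair}
\ip{y-z}{v(y)-v(z)}=\ip{y-z}{\A(y)-\A(z)}-\tfrac12\big(\phi(y)+\phi(z)\big)|y-z|^2 .
\end{equation}

A \emph{solution with label law $\nu$} is a family of maps $Y_t:\Sp\to\Sp$ with
\begin{equation}\label{MF}
\dot Y_t(g)=v[(Y_t)_\#\nu](Y_t(g)).
\end{equation}
By \eqref{lip}, this equation is uniquely solvable for all $t\in\mathbb R$. Let $X^\nu_t$ be the solution that starts from the identity. It is a smooth diffeomorphism, and we put $S_t\nu:=(X_t^\nu)_\#\nu$. Gr\"onwall's inequality gives Dobrushin's estimate \cite{Dobrushin}
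\begin{equation}\label{dob}
\sup_g|X_t^\nu(g)-X_t^{\nu'}(g)|+W(S_t\nu,S_t\nu')\le Ce^{C|t|}\,W(\nu,\nu').
\end{equation}
If $\nu_n$ is the empirical measure of the initial tokens, then $x_i(t)=X_t^{\nu_n}(x_i(0))$ solves \eqref{SA}. We write $\mu^n_t:=S_t\nu_n$.

\subsection{Gradient structure and related results}

System \eqref{SA} is the gradient ascent of $E_\beta=\frac1{2\beta}\sum_{i,j}e^{\beta\ip{x_i}{Vx_j}}$ for an analytic Riemannian metric \cite{GLPR,KY}. The second variation along tangent vectors $\xi^1,\dots,\xi^n$ is
\begin{equation}\label{hess}
\sum_{i,j}e^{\beta\ip{x_i}{Vx_j}}\Big[\ip{\xi^i}{V\xi^j}-|\xi^i|^2\ip{x_i}{Vx_j}
+\frac\beta2\big(\ip{\xi^i}{Vx_j}+\ip{x_i}{V\xi^j}\big)^2\Big].
\end{equation}
We call an equilibrium \emph{admissible} if this quadratic form is nonpositive. The {\L}ojasiewicz theorem and the center-stable manifold theorem give the following.

\begin{result}[Generic limits {\cite[App.~A]{GLPR}, \cite[Sec.~2.1]{PRY}}]\label{res:generic}
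Every solution of \eqref{SA} converges to an equilibrium. For Lebesgue-almost every initial configuration, this equilibrium is admissible.
\end{result}

Under the attention weights at $y$, the quantity $\ip\xi{D\A(y)\xi}$ is $\beta$ times the variance of $\ip\xi{Vz}$. Moving only token $i$ in \eqref{hess} and dividing by $\sum_je^{\beta\ip{x_i}{Vx_j}}\ge ne^{-b}$, we find that an admissible equilibrium with empirical measure $\mu$ satisfies
\begin{equation}\label{single}
\ip\xi{D\A[\mu](x_i)\xi}-\phi[\mu](x_i)\le C/n\qquad\text{for all $i$ and all unit }\xi\perp x_i .
\end{equation}

The next statement is recalled for comparison.

\begin{result}[Local stability {\cite[Prop.~5.1, Rem.~5.3]{KY}}]\label{res:local}
If $\lambda_1>0$, consensus at $e_1$ is linearly asymptotically stable for every $\beta$. For even $n$, the state with $n/2$ tokens at each of $\pm e_p$ is linearly asymptotically stable if and only if $\kappa<0$.
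\end{result}

%=====================================================================
\section{Sign-symmetric laws and modal formulation}\label{sec:modal}

A measure is \emph{sign-symmetric} if it is invariant under each reflection $y_k\mapsto-y_k$. These reflections commute with $V$, so $S_t$ preserves this property.

\subsection{A replicator equation with nonnegative fitness}

Put $\Pi_y(z):=\prod_l\cosh(b_ly_lz_l)$ and $\vartheta(s):=\tanh(s)/s$, with $\vartheta(0)=1$.

\begin{proposition}[Modal equation under sign symmetry]
If $\mu$ is sign-symmetric, then
\begin{equation}\label{rep}
\beta\,v[\mu]_k(y)=y_k\big(f_k(y)-\bar f(y)\big),\qquad
f_k(y):=b_k^2\,\frac{\int z_k^2\,\vartheta(b_ky_kz_k)\,\Pi_y\,d\mu}{\int\Pi_y\,d\mu},
\end{equation}
where $\bar f:=\sum_ly_l^2f_l=\beta\phi[\mu]$. With $H:=\cosh b$, and provided $m_p>0$,
\begin{equation}\label{fbounds}
H^{-1}b_k^2m_k\le f_k\le Hb_k^2m_k,\qquad f_k\le r^2H\,\frac{m_k}{m_p}\,f_p\quad(k\ne p).
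\end{equation}
\end{proposition}

\begin{proof}
Averaging the numerator and the denominator of $\A[\mu]$ over the reflections gives \eqref{rep}. The bounds follow from
$1\le\vartheta(b_ky_kz_k)\Pi_y\le\Pi_y\le\cosh\big(\sum_lb_l|y_lz_l|\big)\le H$ and the fact that all $f_k$ have the same denominator.
\end{proof}

Equation \eqref{rep} depends only on the moduli of the eigenvalues. Along a characteristic, the sign of $y_p$ is constant, and the odds $\Omega:=y_p^2/(1-y_p^2)$ satisfy
\begin{equation}\label{odds}
\beta\frac d{dt}\log\Omega\ge2\Big(f_p-\max_{k\ne p}f_k\Big).
\end{equation}

\subsection{Selection of the largest modulus}

We call $\nu$ \emph{polarizing} if it is sign-symmetric, has a smooth positive density, and satisfies $S_t\nu\to\mu_\star$ as $t\to\infty$.

\begin{lemma}[Capture criterion]\label{lem:capture}
A sign-symmetric law $\nu$ with smooth positive density is polarizing if and only if $(1-m_p)H<m_p$ holds for $S_t\nu$ at some time. In that case $W(S_t\nu,\mu_\star)\le Ce^{-ct}$ for $t\ge0$.
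\end{lemma}

\begin{proof}
Necessity is clear. While the inequality holds, \eqref{fbounds} gives $f_k\le r^2f_p$ for $k\ne p$, and $f_p\ge b^2/(2H)$. By \eqref{odds}, all odds grow at a uniform exponential rate. Hence $m_p$ increases and the inequality persists. The density is bounded at the starting time, so $1-m_p=\int(1+\Omega)^{-1}d\nu$ decays exponentially. Finally, $W(S_t\nu,\mu_\star)\le\sqrt{2(1-m_p)}$ by symmetry.
\end{proof}

The same argument shows that every mode with $\lambda_k\ne0$ captures those laws for which $m_k$ is close enough to one. The fate of the uniform law is therefore a global question.

\begin{theorem}[Polarizing laws]\label{thm:polar}
The uniform law on $\Sp$ is polarizing under either of the following conditions:
\begin{enumerate}
\item[(A)] $r^2\cosh(2b)<1$;
\item[(B)] $r\le r_0<1$ and $1+b^2\le c(r_0)\,d$, where $c(r_0)>0$ depends only on $r_0$.
\end{enumerate}
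Moreover, for every $V$ and $\beta$, each sign-symmetric law with smooth positive density that is sufficiently $W$-close to the uniform law on the points $d^{-1/2}\sum_k\pm e_k$ is polarizing.
\end{theorem}

\begin{proof}[Sketch of proof]
Under (A), we couple each label with the label obtained by exchanging coordinates $p$ and $k$, and show that $m_p\ge m_k$ persists. Under (B), the fitness is close to $b_k^2m_k$ until mode $p$ leads by a large factor. An entropy inequality then prevents the other modes from growing appreciably before Lemma~\ref{lem:capture} applies. On the sign vectors, the modal masses solve a closed equation. The full proof is in Appendix~\ref{app:A}.
\end{proof}

\begin{remark}[Range of the conditions]
At $\beta=\beta_c$ one has $\tanh b\le r$. Hence (A) covers all $\beta$ up to and somewhat beyond $\beta_c$, in every dimension, if $r^2<\sqrt2-1$. For $V=\operatorname{diag}(1,\frac12,\frac14)$, it covers $0<\beta\le1.03$, while $\beta_c=\frac12\log3\approx0.55$. Condition (B) covers any given $r<1$ and $b>0$ once $d$ is large, and allows $b$ of order $\sqrt d$.
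\end{remark}

%=====================================================================
\section{Dynamics near the balanced split}\label{sec:local}

\subsection{Linearization with an averaged remainder}

At the balanced split, $\A[\mu_\star](y)=\lambda_p\tanh(\beta\lambda_py_p)\,e_p$. Thus $\phi[\mu_\star]\ge0$, with value $\alpha$ at the poles $\pm e_p$. The zeros of $v[\mu_\star]$ on the sphere are the poles and the equator $\{y_p=0\}$. By \eqref{lip} and \eqref{pair}, there is $\rho\in(0,1)$ such that
\begin{equation}\label{onesided}
\frac{\ip{y-z}{v[\mu](y)-v[\mu](z)}}{|y-z|^2}\le
\begin{cases}
\gamma+CW(\mu,\mu_\star)&\text{always},\\
-\alpha/2&\text{if $W(\mu,\mu_\star)\le\rho$ and $y,z$ are}\\
&\text{within $2\rho$ of the same pole}.
\end{cases}
\end{equation}

A large sample contains tokens that linger near the equator for times of order $\log n$. We therefore need a linearization that allows some tokens to be far from the poles.

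Let $Y_t$ be a solution with label law $\nu'$. Let $\bar Y_t$ solve $\dot{\bar Y}_t=v[\bar\mu_t](\bar Y_t)$ for a given continuous curve $\bar\mu_t$, and assign a sign $\varsigma(g)\in\{\pm1\}$ to each label. With $P:=P^\perp_{e_p}$, define
\begin{gather*}
\delta:=Y-\bar Y,\qquad \ell:=|\bar Y-\varsigma e_p|,\qquad
u:=\int P\delta\,d\nu',\qquad w:=\int\varsigma P\delta\,d\nu',\\
F:=\sup_{\Sp}\big|v[Y_\#\nu']-v[\bar\mu]\big|,\qquad
\eta:=\sup_{\Sp}\big|v[\bar Y_\#\nu']-v[\bar\mu]\big|,\\
\mathcal R:=\eta+\int|\delta|(|\delta|+\ell)\,d\nu'
+\Big(\int\ell\,d\nu'+\Big|\int\varsigma\,d\nu'\Big|+W(\bar\mu,\mu_\star)\Big)\int|\delta|\,d\nu' .
\end{gather*}

\begin{lemma}[Averaged linearization]\label{lem:lin}
With constants depending only on $V$ and $\beta$,
\[
\dot u=(V-\alpha)u+O(\mathcal R),\qquad
\dot w=\big(\tanh(\beta\lambda_p)V-\alpha\big)w+O(\mathcal R),\qquad
F\le C(|u|+|w|+\mathcal R).
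\]
\end{lemma}

The proof is in Appendix~\ref{app:lin}. The linear part is the mean block of \cite[Sec.~5.2]{KY} for equal groups. Its eigenvalues are $\lambda_k-\alpha\le\kappa$ and $(\lambda_k-\lambda_p)\tanh(\beta\lambda_p)<0$, for $k\ne p$.

\subsection{An orbit from the bipolar manifold to the consensus manifold}

\begin{proposition}[Connecting orbit]\label{prop:orbit}
Let $\kappa>0$. For each $\zeta\in\mathbb R$, the equation
\begin{equation}\label{hode}
\dot h=h(1-h^2)\Big(\lambda_q-\lambda_p\tanh\big(\beta\lambda_p(1-h^2)\big)\Big)
\end{equation}
has a unique solution $h^\zeta$ with $h^\zeta(t)=\zeta e^{\kappa t}+O(e^{3\kappa t})$ as $t\to-\infty$. The measures
\[
\Gamma^\zeta_t:=\tfrac12\big(\delta_{y^+}+\delta_{y^-}\big),\qquad
y^\pm:=\pm\sqrt{1-h^\zeta(t)^2}\;e_p+h^\zeta(t)\,e_q,
\]
form an orbit of $S_t$ that depends continuously on $\zeta$. For $\zeta\ne0$, this orbit runs from $\mu_\star$ to the point mass at $\sgn(\zeta)e_q$.
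\end{proposition}

\begin{proof}
For such a two-point measure, $\A(y^\pm)=\pm\lambda_p\tanh(\beta\lambda_p(1-h^2))\sqrt{1-h^2}\,e_p+\lambda_qh\,e_q$. Projection onto the tangent space gives \eqref{hode}. The right-hand side of \eqref{hode} is odd, equals $\kappa h+O(h^3)$, and is positive on $(0,1)$ because its last factor is at least $\kappa$. Separation of variables gives $h^1$, and then $h^0=0$ and $h^\zeta(t)=\sgn(\zeta)\,h^1(t+\kappa^{-1}\log|\zeta|)$.
\end{proof}

%=====================================================================
\section{Global mode selection for random tokens}\label{sec:global}

In this section the initial tokens are independent with a polarizing law $\nu$, for instance one of the laws in Theorem~\ref{thm:polar}.

\subsection{The final state}

\begin{theorem}[Sharp threshold between polarization and consensus]\label{thm:final}
The following assertions hold with probability tending to one as $n\to\infty$.
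\begin{enumerate}
\item If $\beta>\beta_c$, then there are signs $s_i$ with $x_i(t)\to s_ie_p$ for every $i\in[n]$. For any fixed $\eps>0$, one has $s_i=\sgn\ip{x_i(0)}{e_p}$ for all but $\eps n$ indices. In particular, the two groups are asymptotically equal in size.
\item If $\beta<\beta_c$, then there is one sign $s$ with $x_i(t)\to se_1$ for every $i\in[n]$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
For $\kappa<0$, Lemma~\ref{lem:lin} traps most tokens near the poles for all time, and \eqref{single} prevents the others from stopping near the equator. For $\kappa>0$, Theorem~\ref{thm:escape} below produces a cluster containing almost all tokens. Monotonicity of the energy keeps this cluster together, and admissibility of the limit forces consensus at $\pm e_1$. The full proof is in Appendix~\ref{app:final}.
\end{proof}

\begin{remark}[Three spectral regimes]
If $V$ is negative definite, then $\beta_c=0$. For large $n$ and polarizing laws, this confirms the bipolar collapse observed in \cite[Sec.~7.3]{KY}. If $p=1$ and $\beta>\beta_c$, random data miss consensus, although it is stable and maximizes $E_\beta$. If $\lambda_d<-\lambda_1<0$, the threshold changes the selected eigendirection itself, from $e_1$ to $e_d$. These are the two terminal directions seen numerically in \cite{ABRR}.
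\end{remark}

\subsection{The route to consensus}

\begin{theorem}[Time and shape of the escape]\label{thm:escape}
Let $\beta<\beta_c$ and $t_n:=(\log n)/(2\kappa)$.
\begin{enumerate}
\item For every $\eps>0$,
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\ \mathbb P\Big(\sup_{R\le t\le t_n-R}W(\mu^n_t,\mu_\star)>\eps\Big)=0 .
\]
\item There is a centered Gaussian variable $\zeta$ with positive variance such that $(\mu^n_{t_n+t})_{t\in\mathbb R}$ converges in distribution to $(\Gamma^\zeta_t)_{t\in\mathbb R}$, in the topology of locally uniform convergence.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
We compare the tokens with the mean-field characteristics that have the same starting points. Near the equator errors grow at rate $\gamma$, but the fraction of tokens still there decays at the same rate. The averaged remainder in Lemma~\ref{lem:lin} is therefore smaller than the unstable mode $n^{-1/2}e^{\kappa t}$, for any value of $\gamma$. The amplitude of this mode is determined, up to a small error, at bounded times, where a central limit theorem holds. Running a push along $e_q$ backward in time shows that the variance is positive. The full proof is in Appendix~\ref{app:escape}.
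\end{proof}

A time shift by the logarithm of a Gaussian is familiar from the exit of a small-noise diffusion from a saddle \cite{Day}. Here the only randomness is in the initial sample.

\begin{corollary}[Detour through the second eigendirection]
Suppose that $\lambda_1>\max_{k\ge2}|\lambda_k|$ and $\lambda_2>\lambda_1\tanh(\beta\lambda_1)$, and fix $\eps,L>0$. With probability tending to one, the following occur in this order:
\begin{enumerate}
\item $\mu^n_t$ stays within $\eps$ of $\frac12(\delta_{e_1}+\delta_{-e_1})$ for a time of at least $(1-\eps)t_n$;
\item $\mu^n_t$ stays within $\eps$ of $\delta_{e_2}$ or of $\delta_{-e_2}$ for a time of at least $L$;
\item $\mu^n_t$ converges to $\delta_{e_1}$ or to $\delta_{-e_1}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $(p,q)=(1,2)$ and $\kappa>0$. Combine Theorems~\ref{thm:final} and \ref{thm:escape} with Proposition~\ref{prop:orbit}, using that $\zeta\ne0$ almost surely.
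\end{proof}

By condition (A), the corollary applies to uniform tokens for every positive definite $V$ with simple spectrum and every sufficiently small $\beta>0$.

%=====================================================================
\section{Conclusion}\label{sec:conc}

A large sample from a polarizing law selects modes in two stages. The mean-field flow sees only the moduli of the eigenvalues and produces a balanced split. The signs enter through the sampling error, which grows exactly when $\beta<\beta_c$. Since this growth is transverse to the axis of the split, the tokens leave that axis even when it is their final destination.

Three questions remain open. We have not shown that the uniform law is polarizing outside conditions (A) and (B), and sharp attention with a very small spectral gap may well behave differently. The critical value $\beta=\beta_c$ is not treated. Finally, we have not determined the length of the stay near $e_2$. A linear heuristic suggests $(\log n)/(2(\lambda_1-\lambda_2))$, but we prove only that it tends to infinity.

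%=====================================================================
\appendix
\section{Proofs for Section~\ref{sec:modal}}\label{app:A}

This appendix proves Theorem~\ref{thm:polar}. We measure time in units of $\beta$, which removes the factor $\beta$ from the equation of motion and from \eqref{odds}. Along the characteristic with label $g$, the masses $a_k:=y_k^2$ are
\begin{equation}\label{lagr}
a_k(t,g)=\frac{g_k^2e^{I_k}}{\sum_lg_l^2e^{I_l}},\qquad I_k(t,g):=2\int_0^tf_k\ \ge0 .
\end{equation}
We compare $I_k$ with $U_k(t):=2\int_0^tb_k^2m_k$, which does not depend on $g$.

\subsection{Sign vectors}

For the uniform law on the points $d^{-1/2}\sum_k\pm e_k$, all atoms satisfy $y_k^2=m_k$ at all times. On these atoms, \eqref{rep} gives $f_k=b_k\tanh(b_km_k)$. Initially $m_k=1/d$. Whenever $m_p$ is a largest mass, we have $f_k\le rf_p$ for $k\ne p$, and $f_p\ge b\tanh(b/d)$. Hence $m_p$ remains largest and tends to one. By \eqref{dob}, all nearby laws satisfy the inequality of Lemma~\ref{lem:capture} at some time.\qed

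\subsection{The uniform law under condition (A)}

Choose $\theta$ with $r^2<\theta<1/\cosh(2b)=1/(2H^2-1)$. Suppose that $b_k^2m_k\le\theta b^2m_p$ on $[0,t]$ for all $k\ne p$. This holds strictly at time zero. Then $U_k\le\theta U_p$ for $k\neq p$, and $U_l/H\le I_l\le HU_l$ for all $l$ by \eqref{fbounds}. Put $D:=\theta(H-H^{-1})U_p$. For any labels $g,g'$ and any $k,l\ne p$,
\[
|I_l(g)-I_l(g')|\le D,\qquad I_p(g)-I_k(g')\ge(H^{-1}-\theta H)U_p\ge D .
\]
Now let $g'$ be obtained from $g$ by exchanging coordinates $p$ and $k$. By \eqref{lagr},
\begin{align*}
\frac{g_p^2}{a_p(g)}&=g_p^2+g_k^2e^{I_k(g)-I_p(g)}+\sum_{l\ne p,k}g_l^2e^{I_l(g)-I_p(g)},\\
\frac{g_p^2}{a_k(g')}&=g_p^2+g_k^2e^{I_p(g')-I_k(g')}+\sum_{l\ne p,k}g_l^2e^{I_l(g')-I_k(g')}.
\end{align*}
Each term of the first line is at most the corresponding term of the second, so $a_p(g)\ge a_k(g')$. The exchange preserves the uniform law. Hence $m_p(t)\ge m_k(t)$, and so $b_k^2m_k\le r^2b^2m_p<\theta b^2m_p$ at time $t$.

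By continuity, $m_p\ge m_k$ for all times. Then $f_p\ge b^2/(dH)$ and $f_k\le r^2Hf_p$, where $r^2H<1$. Now \eqref{odds} gives $m_p\to1$.\qed

\subsection{The uniform law under condition (B)}

We may assume $r_0\ge1/2$. Put
\[
\eps:=\frac{1+b^2}d,\qquad R:=\frac2{1-r_0},\qquad \Lambda:=C_0R^2,
\]
where $C_0\ge1280$ is an absolute constant fixed in Step~4. We take $\eps$ small in terms of $r_0$; in particular, $d\ge3$.

We use three standard facts about a uniform point $g$. The even moments of $\sqrt d\,g_k$ are at most those of a standard Gaussian, so that $\mathbb Ee^{sdg_k^2}\le e^{2s}$ for $0\le s\le1/4$. The density of $\sqrt d\,g_k$ is at most $1/2$. The variables $g_k^2$ are negatively correlated.

\medskip\noindent\textbf{Step 1 (Mode $p$ takes the lead):}
In this step, implied constants depend only on $\Lambda$. Consider the maximal interval $[0,t_1]$ on which $U_k\le\log\Lambda$ and $I_k\le\log(2\Lambda)$ for all $k$ and $g$. On it,
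\[
g_k^2/(2\Lambda)\le a_k\le2\Lambda g_k^2 .
\]
Thus $m_k\ge1/(2\Lambda d)$, which implies $t_1<\infty$ and $\|a_k\|_{L^2}=O(m_k)$. By $\cosh s\le e^{s^2/2}$ and convexity,
\[
1\le\Pi_y(X_t(g))\le\sum_ly_l^2e^{\Lambda b^2g_l^2},\qquad\text{so that}\qquad\|\Pi_y\circ X_t-1\|_{L^2}=O(\eps).
\]
Since $1\le\vartheta\Pi_y\le\Pi_y$, the Cauchy--Schwarz inequality gives $f_k=(1+O(\eps))b_k^2m_k$. Hence $I_k=U_k+O(\eps)$, and the interval ends with $\max_kU_k(t_1)=\log\Lambda$.

The variable $\sum_lg_l^2e^{U_l}\ge1$ has mean $N:=d^{-1}\sum_le^{U_l}\in[1,\Lambda]$ and variance at most $3\Lambda^2/d=O(\eps)$. By \eqref{lagr} and Cauchy--Schwarz,
\[
m_k=(1+O(\sqrt\eps))\frac{e^{U_k}}{Nd},\qquad\text{hence}\qquad
\frac d{dt}\big(1-e^{-U_k}\big)=(1+O(\sqrt\eps))\frac{2b_k^2}{Nd}.
\]
For $k\ne p$, it follows that $1-e^{-U_k}\le(1+O(\sqrt\eps))r_0^2(1-e^{-U_p})\le r_0$. Thus $e^{U_k}\le R/2<\Lambda$, and it is $U_p$ that reaches $\log\Lambda$. At time $t_1$ we therefore have $e^{I_k}\le R$ for $k\ne p$ and $e^{I_p}\ge\Lambda/2$, whence
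\begin{equation}\label{t1}
a_k\le Rg_k^2\quad(k\ne p),\qquad \Omega\ge J_0^2\,dg_p^2,\qquad J_0^2:=\frac{C_0R}{2d}.
\end{equation}

\medskip\noindent\textbf{Step 2 (The other modes stay small):}
Put $\theta:=8Rb^2/d\le8R\eps$, and let $\mu$ be the law at the current time. As long as $a_k\le2Rg_k^2$ for all $k\ne p$, we have
\begin{equation}\label{expmom}
\int e^{2b^2z_k^2}d\mu\le e^\theta\le2\qquad(k\ne p).
\end{equation}
Let $\mu^y$ be the probability measure proportional to $e^{\beta\ip y{Vz}}d\mu(z)$. Its normalizing constant is at least one. Jensen's inequality, in the form of the Gibbs variational principle, gives
\[
\theta\ge\log\int e^{2b^2z_k^2-\beta\ip y{Vz}}d\mu^y\ge2b^2\int z_k^2\,d\mu^y-\bar f(y).
\]
Since $f_k\le b^2\int z_k^2\,d\mu^y$, we obtain
\begin{equation}\label{upper}
2f_k\le\theta+\bar f\qquad(k\ne p).
\end{equation}
As $\bar f\ge0$, this implies $\frac d{dt}\log a_k\le\theta$. By \eqref{t1}, both \eqref{expmom} and \eqref{upper} hold throughout $[t_1,t_2]$, where $t_2:=t_1+\theta^{-1}\log2$.

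\medskip\noindent\textbf{Step 3 (A lower bound for $f_p$):}
Let $\psi(z):=bz_p\tanh(bz_p)$ and $\bar\psi:=\int\psi\,d\mu$. Then $\psi\le b^2z_p^2\vartheta(by_pz_p)$. Write $\Pi_y=\cosh(by_pz_p)\Pi'$. On $[t_1,t_2]$, convexity and \eqref{expmom} give $\int\Pi'd\mu\le2$, and clearly $\Pi'\ge1$.

Both $\psi$ and $\cosh(by_pz_p)$ are nondecreasing in $|z_p|$. If $K_0$ is the value of the latter at a point where $\psi=\bar\psi/2$, then
\[
\int(\psi-\bar\psi/2)\,\Pi_y\,d\mu\ge K_0\int(\psi-\bar\psi/2)\,\Pi'\,d\mu\ge0 .
\]
Hence $f_p\ge\bar\psi/2$ everywhere. Let $J:=\inf_g(\Omega/(dg_p^2))^{1/2}$ and $j:=\min\{J,1\}$. With probability at least $1/2$, a label satisfies $dg_p^2\ge1/4$, and then $a_p\ge j^2/5$. Using $s\tanh s\ge\frac12\min\{s^2,s\}$ for $s\ge0$, we get
\begin{equation}\label{lower}
f_p\ge\tfrac1{40}\min\{b^2j^2,bj\}.
\end{equation}

\medskip\noindent\textbf{Step 4 (Capture before $t_2$):}
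For small $\eps$, we have $J_0\le1$ and $b^2J_0^2=C_0\theta/16\le1$. While $J\ge J_0$, \eqref{lower} gives $f_p\ge2\theta$. Since $\bar f\le\max_lf_l$, \eqref{upper} then forces $\max_{k\ne p}f_k\le\frac34f_p$. By \eqref{odds}, the locally Lipschitz function $J$ satisfies
\[
\frac d{dt}\log J\ge\tfrac1{160}\min\{b^2j^2,bj\}\qquad\text{a.e. on }[t_1,t_2].
\]
The time needed to reach $J=4e^b$ is thus at most
\[
160\int_{J_0}^{4e^b}\Big(\frac1{b^2j^2}+\frac1{bj}\Big)\frac{dJ}J
\le C\Big(\frac1{b^2J_0^2}+\frac{1+b^2}{b^2}\Big)=\frac C\theta\Big(\frac{16}{C_0}+8R\eps\Big),
\]
with $C$ absolute. Choose $C_0$ large and then $\eps$ small, so that this is less than $t_2-t_1$. When $J\ge4e^b$, the density bound gives
\[
1-m_p\le\mathbb E\frac1{1+J^2dg_p^2}\le\frac\pi{2J}<\frac{e^{-b}}2 .
\]
Hence $(1-m_p)H<1/2<m_p$, and Lemma~\ref{lem:capture} applies.\qed

%=====================================================================
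\section{Proofs for Sections~\ref{sec:local} and \ref{sec:global}}

\subsection{Proof of Lemma~\ref{lem:lin}}\label{app:lin}

Write $\mu:=Y_\#\nu'$, $\hat\mu:=\bar Y_\#\nu'$ and $D:=\int|\delta|\,d\nu'$. Note that $D^2\le\mathcal R$. From $\ip\delta{Y+\bar Y}=0$ we get $|\delta_p|\le|\delta|(|\delta|+\ell)$. For a smooth function $G$ on the ball, Taylor's formula therefore gives
\begin{equation}\label{taylor}
G(Y)-G(\bar Y)=DG(\varsigma e_p)P\delta+O\big(\|G\|_{C^2}|\delta|(|\delta|+\ell)\big).
\end{equation}
This requires no smallness of $\delta$ or $\ell$. After integration,
\[
\int G\,d(\mu-\hat\mu)=\sum_\pm DG(\pm e_p)\frac{u\pm w}2+O(\|G\|_{C^2}\mathcal R).
\]
Applying this to the numerator and the denominator of $\A$ proves the bound on $F$.

At the poles,
\[
v[\mu](\pm e_p)=\frac{\int e^{\pm\beta\lambda_pz_p}VPz\,d\mu}{\int e^{\pm\beta\lambda_pz_p}\,d\mu}.
\]
For $\hat\mu$, the numerator is $O(\int\ell\,d\nu')$ and the denominator is $\cosh(\beta\lambda_p)+O(\int\ell\,d\nu'+|\int\varsigma\,d\nu'|)$. Passing to $\mu$ changes both by $O(D)$. More precisely, the numerator changes by $V(\cosh(\beta\lambda_p)u\pm\sinh(\beta\lambda_p)w)+O(\mathcal R)$. By \eqref{lip}, the difference $v[\mu]-v[\hat\mu]$ has Lipschitz constant $O(D)$. Hence
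\[
(v[\mu]-v[\hat\mu])(Y)=V\big(u+\varsigma\tanh(\beta\lambda_p)w\big)+O\big(\mathcal R+D(|\delta|+\ell)\big).
\]
Next, $Pv[\mu_\star](y)=-\phi[\mu_\star](y)Py$. Thus \eqref{lip} and \eqref{taylor} give
\[
P\big(v[\bar\mu](Y)-v[\bar\mu](\bar Y)\big)=-\alpha P\delta+O\big(|\delta|(|\delta|+\ell+W(\bar\mu,\mu_\star))\big).
\]
Up to an error of at most $\eta$, the vector $P\dot\delta$ is the projection of the sum of the last two displays. Integrating against $d\nu'$ and $\varsigma\,d\nu'$ gives the equations for $u$ and $w$. The cross terms are $O(D|\int\varsigma\,d\nu'|)=O(\mathcal R)$.\qed

\subsection{Detailed proof of Theorem~\ref{thm:escape}}\label{app:escape}

We use Lemma~\ref{lem:lin} with $\bar Y_t:=X^\nu_t$, $\bar\mu_t:=S_t\nu$ and $\varsigma(g):=\sgn g_p$. Labels on the equator carry no mass and are ignored. By Lemma~\ref{lem:capture}, we can fix $c>0$ for the whole proof so that
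\[
W(\bar\mu_t,\mu_\star)\le Ce^{-ct},\qquad 2c<\min\{\alpha,\gamma,\kappa\},\qquad c<\lambda_q-\lambda_k\quad(k\ne p,q).
\]
Choose $T_0\ge0$ with $W(\bar\mu_t,\mu_\star)\le\rho$ for $t\ge T_0$.

\medskip\noindent\textbf{Step 1 (Departure from the equator):}
Let $T(g)$ be the first time $t\ge T_0$ at which $\ell\le\rho$, and put $\omega:=e^{(\gamma-c)T}$. We claim that
\begin{equation}\label{omega}
\int\omega\,d\nu<\infty,\qquad \ell\le2e^{-ct}\omega\quad(t\ge0).
\end{equation}
The $p$-th component of $v[\mu_\star]$ is $\psi(y_p)$, where $\psi(s):=(1-s^2)\lambda_p\tanh(\beta\lambda_ps)=\gamma s+O(s^3)$. By symmetry, the $p$-th component of $v[\bar\mu_t]-v[\mu_\star]$ vanishes on $\{y_p=0\}$. By \eqref{lip}, it is $O(e^{-ct}|y_p|)$. For $T_0\le t<T$ we have $|y_p|\le1-\rho^2/2$, and therefore
\[
\dot y_p=(1+O(e^{-ct}))\,\psi(y_p).
\]
Also $|y_p(T_0)|\ge|g_p|/C$ by \eqref{rep}. Separation of variables gives $T\le\gamma^{-1}\log(1/|g_p|)+C$. Thus $\omega\le C|g_p|^{-1+c/\gamma}$, which is integrable.

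The poles are zeros of $v[\bar\mu_t]$, so \eqref{onesided} gives $\ell\le\rho e^{-\alpha(t-T)/2}$ for $t\ge T$. Hence $\ell\le2e^{-c(t-T)}\le2e^{-ct}\omega$ for all $t\ge0$.

\medskip\noindent\textbf{Step 2 (Growth of a small perturbation):}
We show that there are constants $T_*\ge T_0$, $a_*>0$ and $C$ with the following property. Let $t_0\ge T_*$, $A>0$ and $a(t):=Ae^{\kappa t}$. Let $Y$ be a solution with label law $\nu'$ such that
\begin{equation}\label{hyp}
\int\omega\,d\nu'\le2\int\omega\,d\nu,\quad
\Big|\int\varsigma\,d\nu'\Big|\le A,\quad
\sup_g|\delta(t_0)|\le a(t_0),\quad
\eta(t)\le a(t)e^{-ct}\ \ (t\ge t_0).
\end{equation}
Then, whenever $t_0\le s\le t$ and $a(t)\le a_*$,
\begin{align}
|\delta(t)|&\le Ca(t)\big(1+e^{-ct}\omega\big),\label{g1}\\
\big|e^{-\kappa t}u_q(t)-e^{-\kappa s}u_q(s)\big|&\le CA\big(a(t)+e^{-cs}\big),\label{g2}\\
|u(t)-u_q(t)e_q|+|w(t)|&\le Ca(t)\big(a(t)+e^{-c(t-t_0)}\big).\label{g3}
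\end{align}

Suppose that $F\le\tilde a:=Ma\le1$ on $[t_0,t]$, where $M\ge1$ will be chosen below. Until then, constants do not depend on $M$, $A$ or $t_0$. By \eqref{onesided},
\[
\tfrac d{ds}|\delta|\le(\gamma+Ce^{-cs})|\delta|+\tilde a .
\]
Since $\gamma+\kappa-2c>\max\{\gamma,\kappa\}$, Gr\"onwall's inequality gives
\[
|\delta(s)|\le CMAe^{(\gamma+\kappa-2c)s}\le C\tilde a(s)e^{-cs}\omega\qquad\text{for }t_0\le s\le\min\{t,T\}.
\]
After the time $T':=\max\{T,t_0\}$, the second case of \eqref{onesided} gives $\frac d{ds}|\delta|\le\tilde a$ whenever $|\delta|\le\rho$. As $|\delta|\le2$, for $t\ge T'$ we obtain
\[
\tfrac\rho2|\delta(t)|\le\min\{|\delta(t)|,\rho\}\le|\delta(T')|+\tilde a(t)/\kappa .
\]
The function $\tilde a(s)e^{-cs}$ is increasing. In all cases, therefore,
\begin{equation}\label{pointwise}
|\delta|\le C\tilde a(1+e^{-ct}\omega).
\end{equation}
Together with $|\delta|+\ell\le4$ and \eqref{omega}, this yields
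\[
|\delta|(|\delta|+\ell)\le C\tilde a(|\delta|+\ell)+C\tilde ae^{-ct}\omega\le C\tilde a(\tilde a+e^{-ct}\omega).
\]
Only the first power of $\omega$ appears. By \eqref{hyp}, we conclude that
\begin{equation}\label{Rbound}
\mathcal R\le C\tilde a(\tilde a+e^{-ct}).
\end{equation}
The linear part in Lemma~\ref{lem:lin} is diagonal with eigenvalues at most $\kappa$. Duhamel's formula gives $|u|+|w|\le2a+C\tilde a(\tilde a+e^{-ct_0})$, and so
\[
F\le C_1a+C_1Ma\,(Ma+e^{-ct_0}).
\]
By \eqref{lip} and \eqref{hyp}, we may also assume that $C_1\ge1$ and $F(t_0)\le C_1a(t_0)$. Take $M:=4C_1$, and choose $a_*$ and $T_*$ with $Ma_*+e^{-cT_*}\le1/(2C_1)$. The assumed bound then improves to $F\le\frac34Ma$. By continuity, it holds as long as $a\le a_*$.

Now \eqref{pointwise} is \eqref{g1}. Integrating $\dot u_q=\kappa u_q+O(\mathcal R)$ with \eqref{Rbound} gives \eqref{g2}. All other eigenvalues are less than $\kappa-c$, which gives \eqref{g3}.

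\medskip\noindent\textbf{Step 3 (Application to the sample):}
Take $\nu':=\nu_n$, $Y:=X^{\nu_n}$ and $t_0:=T_*$. Let $\mathcal H$ be the Sobolev space $H^d(\Sp)$. It is a Hilbert space and an algebra, and it embeds in $C^0$. The functions
\[
k_t(g):\ y\mapsto e^{\beta\ip y{V\bar Y_t(g)}}\big(1,\bar Y_t(g)\big)
\]
and their time derivatives are bounded in $\mathcal H^{d+1}$, uniformly in $t$ and $g$. Put $G_t:=\int k_t\,d(\nu_n-\nu)$. Independence gives $\mathbb E\|G_t\|+\mathbb E\|\partial_tG_t\|\le Cn^{-1/2}$. Since $\eta(t)\le C\|G_t\|$,
\[
\mathbb E\sup_{t\ge0}e^{-(\kappa-c)t}\eta(t)\le C\,\mathbb E\Big(\|G_0\|+\int_0^\infty e^{-(\kappa-c)t}\|\partial_tG_t\|\,dt\Big)\le Cn^{-1/2}.
\]
By \eqref{lip} and Gr\"onwall's inequality, $\sup_g|\delta(T_*)|\le C\sup_{[0,T_*]}\eta$. Also $\mathbb E|\int\varsigma\,d\nu_n|\le n^{-1/2}$.

Fix $\eps'>0$. By Markov's inequality and the law of large numbers, there is $L$ such that, for large $n$, \eqref{hyp} holds with $A=Ln^{-1/2}$ on an event $\mathcal G_n$ of probability at least $1-\eps'$. Here $a(t)=Le^{\kappa(t-t_n)}$. On $\mathcal G_n$, for $t\ge T_*$ with $a(t)\le a_*$,
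\[
W(\mu^n_t,\mu_\star)\le\int(|\delta|+\ell)\,d\nu_n+\Big|\int\varsigma\,d\nu_n\Big|\le C\big(a(t)+e^{-ct}\big).
\]
This proves the first assertion.

\medskip\noindent\textbf{Step 4 (Shape of the escape):}
Define $\zeta_n:=\sqrt n\,e^{-\kappa t_n/2}u_q(t_n/2)$. By \eqref{hyp} and \eqref{g2}, it is bounded on $\mathcal G_n$ for large $n$. We claim that $W(\mu^n_{t_n},\Gamma_0^{\zeta_n})\to0$ uniformly on $\mathcal G_n$. By compactness, it suffices to consider a sequence of samples in $\mathcal G_n$ with $\zeta_n\to\zeta_\infty$ and $\mu^n_{t_n}\to\mu^\infty$, and to show that $\mu^\infty=\Gamma_0^{\zeta_\infty}$. In this step constants may depend on $L$.

By \eqref{dob}, $\mu^n_{t_n+t}\to S_t\mu^\infty$ for every $t$. For sufficiently negative $t$, \eqref{omega} and \eqref{g1} give
\[
|Y_{t_n+t}-\varsigma e_p|\le Ce^{\kappa t}+Ce^{-c(t_n+t)}\omega .
\]
The $\nu_n$-average of the last term tends to zero. Hence $S_t\mu^\infty$ is supported within $Ce^{\kappa t}$ of the poles, with mass $1/2$ near each. Two characteristics in the same half of the support have distance tending to zero as $t\to-\infty$. By \eqref{onesided}, their distance is nonincreasing for sufficiently negative $t$, so they coincide. Thus $S_t\mu^\infty=\frac12(\delta_{y^+}+\delta_{y^-})$, where $(y^+,y^-)$ solves \eqref{SA} with two tokens.

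The vectors $u$ and $w$ at time $t_n+t$ converge to $\frac12P(y^++y^-)$ and $\frac12P(y^+-y^-)$. From \eqref{g2} with $s=t_n/2$ and from \eqref{g3}, we get, as $t\to-\infty$,
\[
\tfrac12P(y^++y^-)=\zeta_\infty e^{\kappa t}e_q+O(e^{2\kappa t}),\qquad \tfrac12P(y^+-y^-)=O(e^{2\kappa t}).
\]
The orbit $\Gamma^{\zeta_\infty}$ has the same expansion. The two left-hand sides are local coordinates near $(e_p,-e_p)$, in which the linearization is diagonal with largest eigenvalue $\kappa$. Near this equilibrium, distances between solutions thus grow at rate at most $3\kappa/2$. Two solutions that converge to it as $t\to-\infty$ and differ by $O(e^{2\kappa t})$ must therefore agree. This proves the claim.

As $\eps'$ is arbitrary, $W(\mu^n_{t_n},\Gamma_0^{\zeta_n})\to0$ in probability. In view of \eqref{dob} and Proposition~\ref{prop:orbit}, it remains to show that $\zeta_n$ converges in law to a nondegenerate centered Gaussian.

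\medskip\noindent\textbf{Step 5 (Gaussian amplitude):}
We use a finite-time expansion in the spirit of Braun and Hepp \cite{BH}. Regard \eqref{MF} as an ordinary differential equation for $Y\in\mathcal H^d$, with the label law as a parameter $\nu'\in\mathcal H^*$. Expanding the exponential shows that the numerator and the denominator of $\A$ are entire in $Y$ and linear in $\nu'$, with values in $\mathcal H^d$ and $\mathcal H$. Along $(X_t^\nu,\nu)$ the denominator is smooth and positive, hence invertible in $\mathcal H$. By smooth dependence on parameters, for fixed $s$ the functional
\[
\Psi_s(\nu'):=\int\ip{X_s^{\nu'}(g)}{e_q}\,d\nu'(g)
\]
is smooth near $\nu$ in $\mathcal H^*$. By symmetry, $\Psi_s(\nu)=0$. Hence there is $\chi_s\in\mathcal H$ with
\begin{equation}\label{frechet}
\Psi_s(\nu')=\int\chi_s\,d(\nu'-\nu)+O_s\big(\|\nu'-\nu\|_{\mathcal H^*}^2\big).
\end{equation}
Point masses are bounded in $\mathcal H^*$, so $\mathbb E\|\nu_n-\nu\|^2_{\mathcal H^*}\le C/n$. The central limit theorem gives
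\[
\zeta_{n,s}:=\sqrt n\,e^{-\kappa s}\Psi_s(\nu_n)\ \Longrightarrow\ \mathcal N(0,\Sigma_s^2),\qquad
\Sigma_s^2:=e^{-2\kappa s}\operatorname{Var}_\nu(\chi_s).
\]
The difference $\Psi_s(\nu_n)-u_q(s)=\int\ip{\bar Y_s}{e_q}\,d\nu_n$ is centered with variance at most $1/n$. Together with \eqref{g2}, this shows that
\[
\lim_{s\to\infty}\limsup_{n\to\infty}\mathbb P(|\zeta_n-\zeta_{n,s}|>\eps)=0\qquad\text{for every }\eps>0 .
\]
The laws $\mathcal N(0,\Sigma_s^2)$ are thus Cauchy in the Prokhorov metric as $s\to\infty$. Hence $\Sigma_s$ has a finite limit $\Sigma$, and $\zeta_n\Rightarrow\mathcal N(0,\Sigma^2)$.

\medskip\noindent\textbf{Step 6 (Positivity of the variance):}
Let $\Phi_\theta$ be the flow of the vector field $y\mapsto P_y^\perp e_q$. Fix $t_0\ge T_*$, and let $Y^\theta_t$, $t\in\mathbb R$, be the solution with label law $\nu$ and $Y^\theta_{t_0}=\Phi_\theta\circ\bar Y_{t_0}$. The maps $Y_0^\theta$ form a smooth family of diffeomorphisms, with $Y_0^0$ the identity. Since $\nu$ has a smooth positive density,
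\[
\nu^\theta:=(Y_0^\theta)_\#\nu=\big(1+\theta\varphi+O(\theta^2)\big)\nu
\]
for a smooth function $\varphi$ with $\int\varphi\,d\nu=0$. Moreover $(Y_s^\theta)_\#\nu=S_s\nu^\theta$, so that $u_q(s)=\Psi_s(\nu^\theta)$ for this solution.

For $\theta>0$, \eqref{hyp} holds with $\nu'=\nu$ and $A=\theta e^{-\kappa t_0}$, because $\eta=0$ and $\int\varsigma\,d\nu=0$. Also $u_q(t_0)=\theta(1-m_q(\bar\mu_{t_0}))+O(\theta^2)$. Apply \eqref{g2} between $t_0$ and a fixed $s\ge t_0$, divide by $\theta$, and let $\theta\downarrow0$. By \eqref{frechet},
\[
e^{-\kappa s}\int\chi_s\varphi\,d\nu\ge e^{-\kappa t_0}\big(1-m_q(\bar\mu_{t_0})-Ce^{-ct_0}\big).
\]
The constant $C$ depends on neither $s$ nor $t_0$, and $m_q(\bar\mu_{t_0})\to0$ as $t_0\to\infty$. Fix $t_0$ so that the bracket is at least $1/2$. The Cauchy--Schwarz inequality then gives $\Sigma_s\|\varphi\|_{L^2(\nu)}\ge\frac12e^{-\kappa t_0}$ for all $s\ge t_0$. Hence $\Sigma>0$.\qed

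\subsection{Detailed proof of Theorem~\ref{thm:final}}\label{app:final}

Since $\nu$ has a density, Result~\ref{res:generic} shows that the tokens converge almost surely to an admissible equilibrium. Below, $\eps$ is small and fixed, and $n$ is large.

\medskip\noindent\textbf{Step 1 (Trapping for $\kappa<0$):}
Let $\varsigma(g):=\sgn g_p$. The mean-field characteristics preserve this sign, and $m_p(S_t\nu)\to1$. By \eqref{dob} and the law of large numbers, there is a time $t_0$ such that the following holds with probability tending to one. We have $|\int\varsigma\,d\nu_n|\le\eps$, and all but $\eps n$ tokens lie within $\eps$ of their pole $\varsigma e_p$ at time $t_0$. Call these tokens good.

Apply Lemma~\ref{lem:lin} with $\nu'=\nu_n$, $\bar Y=\varsigma e_p$ and $\bar\mu=\bar Y_\#\nu_n$. This reference state is an equilibrium, with $\ell=\eta=0$ and $W(\bar\mu,\mu_\star)\le\eps$. As long as all good tokens satisfy $|\delta|\le\sqrt\eps$, we have $\mathcal R\le C\eps$. All eigenvalues of the linear part are negative, so $|u|+|w|+F\le C\eps$ on this time interval. By \eqref{onesided}, the good tokens obey
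\begin{equation}\label{contract}
\tfrac d{dt}|\delta|\le-\tfrac\alpha2|\delta|+F .
\end{equation}
Hence they satisfy $|\delta|\le C\eps<\sqrt\eps$, and this bound persists for all $t\ge t_0$. In particular, the empirical measure of the limit is within $C\eps$ of $\mu_\star$.

\medskip\noindent\textbf{Step 2 (The limit for $\kappa<0$):}
Write $o(1)$ for quantities that tend to zero with $\eps$, uniformly in $n$. By \eqref{lip}, each token of the limit is within $o(1)$ of a zero of $v[\mu_\star]$. Near the equator, with $\xi$ proportional to $P_{x_i}^\perp e_p$, the left-hand side of \eqref{single} equals $\gamma+o(1)$. This is impossible for large $n$. Thus each token is within $o(1)$ of a pole $s_ie_p$, and $s_i$ is the initial sign for every good token.

Apply Lemma~\ref{lem:lin} to the limit, viewed as a stationary solution, with the equilibrium $(s_ie_p)_i$ as reference state. With $\Delta:=\max_i|x_i-s_ie_p|$, we have $\mathcal R=o(1)\Delta$. Since $\dot u=\dot w=0$ and the linear part is invertible, $F=o(1)\Delta$. Now \eqref{contract} applies to every token and gives $\alpha\Delta/2\le F$. Hence $\Delta=0$, which proves the first assertion.

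\medskip\noindent\textbf{Step 3 (Persistence of one cluster for $\kappa>0$):}
Here $\lambda_q>\alpha>0$. By Theorem~\ref{thm:escape} and Proposition~\ref{prop:orbit}, with probability tending to one there is a time at which $\mu^n_t$ is within $\eps^2$ of the point mass at $e_q$ or at $-e_q$. At that time, a set $G$ of at least $(1-\eps)n$ tokens lies within $\eps$ of this point. Let $y(t)$ be one of them.

As long as $G$ has diameter at most $3\eps$, we have $W(\mu^n_t,\delta_y)\le5\eps$. Consequently,
\[
2\beta n^{-2}E_\beta=e^{\beta\ip y{Vy}}+O(\eps),\qquad \|\A[\mu^n_t]-Vy\|_{C^1}\le C\eps .
\]
Since $E_\beta$ is nondecreasing, the first relation gives $\ip y{Vy}\ge\lambda_q/2$. The second relation and \eqref{pair} then give
\[
\tfrac d{dt}|x_i-x_j|\le(-\lambda_q/2+C\eps)|x_i-x_j|\le0\qquad(i,j\in G).
\]
The diameter of $G$ thus never exceeds $2\eps$, and all these estimates hold in the limit.

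\medskip\noindent\textbf{Step 4 (The limit for $\kappa>0$):}
In the limit, every token satisfies $P^\perp_{x_i}Vy=O(\eps)$, and $|Vy|\ge\lambda_q/2$. Each token is therefore within $O(\eps)$ of $\pm Vy/|Vy|$. For the minus sign, the left-hand side of \eqref{single} is at least $\lambda_q/2-C\eps$, which is impossible for large $n$. Near $+Vy/|Vy|$, the right-hand side of \eqref{pair} is negative for distinct points, so the field has at most one zero there.

The limit is thus a consensus state, necessarily at an eigenvector $\pm e_k$. If $k\ne1$, then \eqref{hess} with $\xi^i\equiv e_1$ equals $n^2e^{\beta\lambda_k}(\lambda_1-\lambda_k)>0$, contrary to admissibility. Hence $k=1$.\qed

%=====================================================================
\end{document}
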